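\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\cc}{\bm{c}}
\newcommand{\m}{\bm{m}}
\newcommand{\y}{\bm{y}}
\newcommand{\p}{\bm{p}}
\newcommand{\e}{\bm{e}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\out}{S^{\mathrm{out}}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Limits of exemplar-based clustering\\ with Gaussian and exponential kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nellore and Ward proved that the linear programming relaxation of $k$-medoids clustering with squared distances recovers samples from unit balls whose centers are $3.75$ apart. They asked what happens for Gaussian and exponential kernels. We answer this question for uniform samples and the kernels $\exp(-(t/\sigma)^\beta)$, $\beta\ge1$, of small bandwidth $\sigma$. With $n$ points per ball, the outcome is governed by $r=\sigma(\frac12\log n)^{1/\beta}$. For $r>1/2$, disjoint balls are recovered with high probability exactly when their centers are at least $4-2r$ apart, and we find the limiting probability of recovery at every separation. For $0<r<1/2$, no separation suffices, and the probability that the relaxation has any integral optimum is exponentially small in $k$. The number of points needed is therefore exponential in $\sigma^{-\beta}$, and we determine the constant in the exponent.
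\end{abstract}

\section{Introduction}

Suppose that a collection of points is to be summarized by $k$ of its own members, called \textit{medoids} or exemplars. In $k$-medoids clustering, they are chosen to minimize the total dissimilarity between the points and their nearest medoids. The problem has a linear programming (LP) relaxation, and both programs accept any measure of dissimilarity. The recovery guarantees known for the relaxation on samples from balls concern distances and squared distances \cite{NW,ABC,DM}. The first open question of Nellore and Ward \cite{NW} asks how these guarantees change for Gaussian and exponential kernels. Their third asks whether one can guarantee integrality without guaranteeing recovery of the balls. \textbf{This paper finds the exact separation needed with narrow kernels, and a critical bandwidth below which neither recovery nor integrality can be guaranteed at any separation.}

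An informal picture explains the result. The total similarity between a candidate medoid and $n$ sample points fluctuates by roughly $\sqrt n$. Something at distance $t$ from the candidate, such as the edge of its ball, changes this total by roughly $nK(t)$, where $K$ is the kernel. So the candidate notices only what lies within the distance $r$ at which $nK(r)=\sqrt n$. The medoids then behave like hard spheres of radius $r$, which must fit inside the unit balls and are otherwise positioned by noise. If $r>1/2$, each ball holds one sphere. Its center can stray by $1-r$ from the center of the ball, and the separation must allow for this. If $r<1/2$, two spheres fit in one ball, and another ball may go without. There is then also room for three spheres that meet in pairs but have no common point, and the LP can open half of each.

\subsection{Setup and principal result}

Fix $d\ge2$, $k\ge2$ and $\beta\ge1$. Let $B_1,\dots,B_k\subset\mathbb R^d$ be closed unit balls with centers $\cc_1,\dots,\cc_k$, and assume that their \textit{separation} $R=\min_{a\ne b}\|\cc_a-\cc_b\|$ exceeds $2$. Draw $n$ points independently and uniformly from each ball, and call the $N=kn$ data points $\x_1,\dots,\x_N$. Put
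\[
K(t)=e^{-(t/\sigma)^\beta},\qquad K_{ij}=K(\|\x_i-\x_j\|),\qquad w_{ij}=1-K_{ij}.
\]
The Gaussian kernel has $\beta=2$ and the exponential kernel has $\beta=1$. Following \cite{NW}, \textsc{LinKMed} is the program
\begin{equation}\label{lp}
\min_{\bm z\in\mathbb R^{N\times N}}\ \sum_{i,j}w_{ij}z_{ij}
\qquad\text{s.t.}\qquad \sum_j z_{ij}=1,\quad \sum_j z_{jj}\le k,\quad 0\le z_{ij}\le z_{jj},
\end{equation}
and \textsc{KMed} is the same program with $z_{ij}\in\{0,1\}$. We study three events.
\begin{itemize}
\item $\mathcal B$ (\textit{ball recovery}): \textsc{LinKMed} has a unique optimal solution, this solution is integral, and its clusters are the samples from the $k$ balls.
\item $\mathcal B'$: some optimal solution of \textsc{KMed} has these samples as its clusters.
\item $\mathcal C$ (\textit{cluster recovery}): some optimal solution of \textsc{LinKMed} is integral.
\end{itemize}
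Clearly $\mathcal B\subseteq\mathcal B'\cap\mathcal C$. Define the \textit{reach} of the kernel by
\[
r_n=\sigma\left(\tfrac12\log n\right)^{1/\beta},\qquad\text{so that}\qquad K(r_n)=n^{-1/2}.
\]
For $0<r<1$, let $\bm\xi_1,\dots,\bm\xi_k$ be independent, with $\bm\xi_a$ uniform in the ball of radius $1-r$ about $\cc_a$. For $r\ge1$, let $\bm\xi_a=\cc_a$. Let $q(r)$ be the probability that, for every $a$, the ball $B_a$ lies in the open Voronoi cell of $\bm\xi_a$.

\begin{theorem}\label{main}
Let $n\to\infty$ and $\sigma\to0$ in such a way that $r_n\to r\in[0,\infty]$.
\begin{enumerate}
\item If $r>1/2$, then $\Prob(\mathcal B)$ and $\Prob(\mathcal B')$ both converge to $q(r)$. Moreover, $q(r)=1$ if and only if $R\ge4-2r$.
\item If $r<1/2$, then $\limsup\Prob(\mathcal B')\le e^{-\gamma k}$.
\item If $0<r<1/2$, then $\limsup\Prob(\mathcal C)\le e^{-\gamma k}$.
\end{enumerate}
Here $\gamma>0$ depends only on $d$ and $r$. In particular, it does not depend on the separation.
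\end{theorem}

\begin{remark}
As $r$ falls from $1$ to $1/2$, the separation required rises from $2$ to $3$, and then it jumps to infinity. Statements 2 and 3 hold even for $R>4$, where thresholding the same weights $w_{ij}$ recovers the balls for every $n$ and $\sigma$. Statement 2 covers every bandwidth that decays like a power of $n$.
\end{remark}

\begin{remark}
The guarantee of \cite{NW} is for isotropic distributions in the unit ball that satisfy
\begin{equation}\label{tail}
\Prob(\|\x\|\ge t)\le1-t^2,\qquad 0\le t\le1.
\end{equation}
The uniform distribution in the plane is one of them, so our lower bounds apply within that model. Those in statements 1 and 2 concern \textsc{KMed} itself, so a tighter relaxation cannot avoid them.
\end{remark}

\subsection{Relevant works}

Our results draw on three bodies of work.
\begin{itemize}
\item \textbf{Recovery and its failure for the $k$-medoids LP.} Nellore and Ward \cite{NW} obtain recovery at separation $3.75$ for squared distances. For unsquared distances, Awasthi et al.\ \cite{ABC} state that any separation above $2$ suffices for a broad class of isotropic distributions. Del Pia and Ma \cite{DM} give a planar counterexample. They prove recovery above $3.29$ for the whole class, and above $2$ for radially decreasing densities. Theirs is the closest earlier lower bound, and by their own guarantee it cannot be extended to well-separated balls. Ahn et al.\ \cite{ACCF} study the integrality gap for unclustered random points as $k\to\infty$. We know of no earlier threshold for this LP with a kernel. Our dual certificate is an instance of the optimality conditions of \cite{NW,ABC,DM}, with a new choice of multipliers. Putting weight $1/2$ on an odd cycle is a classical way to build fractional points of packing relaxations \cite{Pad}.

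\item \textbf{Kernel clustering at small bandwidth.} Marin et al.\ \cite{MTBB} show that kernel $k$-means with a narrow kernel isolates the mode of a nonuniform density, and they propose equalizing the density as a remedy. Vankadara et al.\ \cite{VBLG} prove an impossibility result for kernel $k$-means under nonparametric mixtures. Ordozgoiti and Belanche \cite{OB} show that the kernel $k$-means iteration stalls when the bandwidth is small relative to the least distance between data points. These papers treat a different objective. The failure found here occurs at the global optimum, for a density that is constant on its support, and with $n^{1-o(1)}$ points within one bandwidth of each point.

\item \textbf{Extremes of kernel density estimates.} Bickel and Rosenblatt \cite{BR} and Rosenblatt \cite{Ros} obtain a Gumbel law for the largest deviation of a density estimate by comparing it with a stationary Gaussian field. Lemma \ref{peaks} follows their strategy and adds the effect of the boundary. Apart from textbook tools, the only result we use without proof is the Gumbel law for Gaussian fields, stated in the appendix.
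\end{itemize}

\subsection{Organization}

Section 2 gives deterministic tools for showing that a solution is, or is not, optimal. Section 3 proves Theorem \ref{main} and deduces the number of points needed for recovery. Section 4 gives a short example at fixed bandwidth, and Section 5 lists what remains open. The appendix proves Lemma \ref{peaks}.

\section{Dual certificates and primal exchanges}

Because $w_{ij}=1-K_{ij}$, program \eqref{lp} maximizes the total similarity $\sum_{i,j}K_{ij}z_{ij}$. The data points are almost surely distinct, and we assume that they are. We begin with a known sufficient condition; compare \cite[Proposition 4]{NW} and \cite[Theorem 1]{DM}.

\begin{proposition}\label{cert}
Let $\mathcal M$ be the index set of $k$ data points, one in each ball. Suppose $\tau_1,\dots,\tau_N$ are such that, for $j\in\mathcal M$, we have $K_{ij}>\tau_i$ if $\x_i$ and $\x_j$ are in the same ball and $K_{ij}<\tau_i$ otherwise. Put
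\[
F_j=\sum_i(K_{ij}-\tau_i)_+.
\]
If there is a $u$ with $F_j=u$ for $j\in\mathcal M$ and $F_j<u$ for $j\notin\mathcal M$, then $\mathcal B$ holds.
\end{proposition}

\begin{proof}
Since $u>0$, every feasible $\bm z$ satisfies
\[
\sum_{i,j}K_{ij}z_{ij}-\sum_i\tau_i=\sum_{i,j}(K_{ij}-\tau_i)z_{ij}\le\sum_jF_jz_{jj}\le ku.
\]
Assigning each ball to its member of $\mathcal M$ gives equality. Conversely, equality forces $z_{jj}=0$ for $j\notin\mathcal M$, and $z_{ij}=0$ whenever $K_{ij}<\tau_i$. Only that assignment remains.
\end{proof}

To show that a solution is not optimal, we vary the diagonal $y_j=z_{jj}$. Write $B(\x,t)$ for the closed ball of radius $t$ about $\x$, and $\y(A)=\sum_{\x_j\in A}y_j$.

\begin{proposition}\label{value}
Let $\y\in[0,1]^N$ have total mass $k$. The largest total similarity of a feasible $\bm z$ with diagonal $\y$ is
\begin{equation}\label{V}
V(\y)=\sum_jy_j\sum_iK_{ij}-I(\y),\qquad
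I(\y)=\sum_i\int_0^\infty\big(\y(B(\x_i,t))-1\big)_+\,|K'(t)|\,dt.
\end{equation}
For every $s>0$, the following hold.
\begin{enumerate}
\item If $y_j=y_\ell=1$ with $j\ne\ell$, then $I(\y)\ge K(s)\cdot\#\{i:\x_i\in B(\x_j,s)\cap B(\x_\ell,s)\}$.
\item If $\y'\in[0,1]^N$ has total mass $k$, and $\y'(A)\le\max\{1,\y(A)\}$ for every ball $A$ of radius at most $s$, then $I(\y')\le I(\y)+kNK(s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $i$,
\[
\sum_jK_{ij}z_{ij}=\int_0^\infty\sum_{\x_j\in B(\x_i,t)}z_{ij}\,|K'(t)|\,dt
\le\int_0^\infty\min\{1,\y(B(\x_i,t))\}\,|K'(t)|\,dt.
\]
Equality holds if $\x_i$ takes its nearest unit of $\y$-mass, and this choice has $z_{ii}=y_i$. Writing $\min\{1,m\}=m-(m-1)_+$ gives \eqref{V}. Both statements follow by splitting the integrals in $I$ at $t=s$.
\end{proof}

\section{Sharp thresholds for separated balls}

Throughout this section, $n\to\infty$, $\sigma\to0$ and $r_n\to r$. ``With high probability'' means with probability tending to one. The letters $c,C,\delta$ denote positive constants that may depend on any fixed parameter and may change from line to line. We use three properties of the kernel.
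\begin{itemize}
\item $K(s+t)\le K(s)K(t)$, and $K$ is $(\beta/\sigma)$-Lipschitz.
\item $K(t)=o(K(s))$ for fixed $s<t$.
\item For fixed $t$, eventually $nK(t)\ge n^{1/2+\delta}$ if $t<r$, and $nK(t)\le n^{1/2-\delta}$ if $t>r$.
\end{itemize}
The last holds because $K(t)=n^{-(t/r_n)^\beta/2}$. Note also that $1/\sigma=O(\log n)$ when $r>0$.

For $\x\in B_a$, define the \textit{depth} $\dep(\x)=1-\|\x-\cc_a\|$ and the \textit{scores}
\[
S(\x)=\sum_{\x_i\in B_a}K(\|\x-\x_i\|),\qquad \out(\x)=\sum_{\x_i\notin B_a}K(\|\x-\x_i\|).
\]
Every other ball is at distance at least $\dep(\x)+R-2$ from $\x$, so
\begin{equation}\label{outbound}
\out(\x)\le NK(\dep(\x)+R-2).
\end{equation}
Let $v$ be the volume of the unit ball. Write $S=S_0-D+Z$, where
\[
S_0=\frac nv\int_{\mathbb R^d}K(\|\p\|)\,d\p,\qquad
D(\x)=\frac nv\int_{\mathbb R^d\setminus B_a}K(\|\x-\p\|)\,d\p,\qquad Z=S-\mathbb ES.
\]
Thus $D\ge0$ is the deficit caused by the boundary and $Z$ is the noise. Put $\rho=\min\{r,1\}$.

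\begin{lemma}\label{coarse}
Suppose $r>0$. Fix $\eta>0$ and $0<s<s'<\rho$. For all $\x\in B_a$ and all large $n$,
\begin{equation}\label{deficit}
c\,nK(\dep(\x)+\eta)\le D(\x)\le C\,nK(\dep(\x)).
\end{equation}
With high probability, the following hold for all $a$ and all $\x,\x'\in B_a$.
\begin{enumerate}
\item Some data point of $B_a$ is within $n^{-1/(2d)}$ of $\x$, and at least $cn$ are within $\eta$ of $\x$.
\item $|Z(\x)|\le C\sqrt{n\log n}$ and $|Z(\x)-Z(\x')|\le C\sqrt{n\log n}\,\|\x-\x'\|/\sigma+1$.
\item If $\dep(\x)\ge s'$, then $|S(\x)-S_0|\le nK(s)$.
\item If $\dep(\x)\le s$, then $S(\x)+\out(\x)\le S_0-nK(s')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=\dep(\x)$. The set $B(\x,t+\eta)\setminus B_a$ contains an open ball of radius $\eta/2$, which gives the lower bound in \eqref{deficit}. For the upper bound, integrate $K(\|\p\|)\le K(t)K(\|\p\|-t)$ over $\|\p\|\ge t$.

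Statement 1 follows from Chernoff's bound and a union bound over a net. For statement 2, apply Hoeffding's inequality at all points and pairs of points of an $n^{-2}$-net. The summands are bounded by $1$ and by $\beta\|\x-\x'\|/\sigma$, respectively. Rounding to the net changes $Z$ by $O(1/(n\sigma))=o(1)$.

If $t\ge s'$, then $|S(\x)-S_0|\le CnK(s')+C\sqrt{n\log n}=o(nK(s))$, which is statement 3. For statement 4, use \eqref{deficit} with some $\eta'<\min\{s'-s,R-2\}$ in place of $\eta$. By \eqref{outbound},
\[
\out(\x)\le NK(t+\eta')K(R-2-\eta')=o(D(\x))
\]
uniformly in $\x$. So for $t\le s$ we have $S(\x)+\out(\x)\le S_0-cnK(s+\eta')+C\sqrt{n\log n}$, and this is eventually at most $S_0-nK(s')$.
\end{proof}

For $0<r<1$, the \textit{core} $O_a$ is the open ball of radius $1-r$ about $\cc_a$. Let $O=\bigcup_aO_a$. The next lemma, proved in the appendix, describes the highest scores.

\begin{lemma}\label{peaks}
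Suppose $0<r<1$. There are deterministic numbers $\mu_n$ and $\nu_n=n^{1/2+o(1)}$ with the following property. Define the \emph{heights}
\[
H(\x)=\frac{S(\x)-\mu_n}{\nu_n},\qquad H(A)=\max_{\x_j\in A}H(\x_j),
\]
where an empty maximum is $-\infty$. For any fixed disjoint Jordan measurable sets $A_1,\dots,A_m\subseteq\bigcup_aB_a$ and real numbers $h_1,\dots,h_m$,
\[
\Prob\big(H(A_\ell)\le h_\ell\text{ for all }\ell\big)\longrightarrow\prod_{\ell=1}^m\exp\big(-\vol(A_\ell\cap O)\,e^{-h_\ell}\big).
\]
\end{lemma}

Let $\m_a$ be the medoid of $B_a$, that is, the data point of $B_a$ with the largest score $S$. It is almost surely unique for $n\ge3$. Indeed, $\x\mapsto K(\|\x-\x_j\|)-K(\|\x-\x_\ell\|)$ is analytic and nonconstant on $\mathbb R^d\setminus\{\x_j,\x_\ell\}$, so its level sets are null. Conditioning on all data points except a third point of the ball shows that $S(\x_j)=S(\x_\ell)$ has probability zero.

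\begin{corollary}\label{medoids}
If $r>0$, then $(\m_1,\dots,\m_k)$ converges in distribution to $(\bm\xi_1,\dots,\bm\xi_k)$. If also $r<1$, then for fixed $\eta,\delta>0$, with high probability,
\begin{equation}\label{gap}
S(\m_a)-S(\x_j)>n^{1/2-\delta}\qquad\text{for all }\x_j\in B_a\text{ with }\|\x_j-\m_a\|>\eta.
\end{equation}
\end{corollary}

\begin{proof}
Suppose $r\ge1$, and fix a small $\eta>0$. By Lemma \ref{coarse}, with high probability a data point near $\cc_a$ scores at least $S_0-nK(1-\eta/3)$, while all points of depth at most $1-\eta$ score at most $S_0-nK(1-\eta/2)$. Hence $\m_a\to\cc_a$ in probability.

Suppose $r<1$. Among independent variables with distribution functions $\exp(-v_\ell e^{-h})$, the $\ell$th is the largest with probability proportional to $v_\ell$. Lemma \ref{peaks}, applied to $A\subseteq B_a$ and $B_a\setminus A$, therefore gives $\Prob(\m_a\in A)\to\vol(A\cap O_a)/\vol(O_a)$. The $\m_a$ are independent, so the first claim follows. For \eqref{gap}, divide $B_a$ into finitely many Jordan measurable pieces of diameter at most $\eta$. The difference between the two largest heights of pieces converges in distribution to an almost surely positive variable, whereas $n^{1/2-\delta}/\nu_n\to0$.
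\end{proof}

We now prove Theorem \ref{main}, one side of $r=1/2$ at a time.

\begin{theorem}\textbf{(Restatement of Theorem \ref{main}, statement 1.)}
If $r>1/2$, then $\Prob(\mathcal B)$ and $\Prob(\mathcal B')$ converge to $q(r)$, and $q(r)=1$ if and only if $R\ge4-2r$.
\end{theorem}

\begin{proof}
Define the continuous function
\[
\Gamma(\p_1,\dots,\p_k)=\min_{a\ne b}\ \min_{\x\in B_a}\big(\|\x-\p_b\|-\|\x-\p_a\|\big),
\]
so that $q(r)=\Prob(\Gamma(\bm\xi)>0)$.

\smallskip\noindent\textit{The value of $q$.}
If $r\ge1$, then $\Gamma(\bm\xi)=R-2>0$ and $q(r)=1$. Let $r<1$. If $\Gamma(\bm\xi)=0$, the bisector of some pair $\bm\xi_a,\bm\xi_b$ is tangent to $B_a$, that is,
\[
\big(\|\bm\xi_b-\cc_a\|^2-\|\bm\xi_a-\cc_a\|^2\big)^2=4\|\bm\xi_a-\bm\xi_b\|^2.
\]
This is a nontrivial polynomial equation, so $\Prob(\Gamma(\bm\xi)=0)=0$. The triangle inequality gives
\[
\Gamma(\bm\xi)\ge(R-2+r)-(2-r)=R-4+2r.
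\]
This bound is approached with positive probability: take $a,b$ with $\cc_b=\cc_a+R\e$ and $\|\e\|=1$, take $\x=\cc_a+\e$, and let $\bm\xi_a-\cc_a$ and $\bm\xi_b-\cc_b$ both be near $-(1-r)\e$. Hence $q(r)=1$ exactly when $R\ge4-2r$.

\smallskip\noindent\textit{The upper bound.}
If the clusters of an optimal solution of \textsc{KMed} are the balls, then its medoids are the $\m_a$, and no data point is closer to another medoid than to its own. By statement 1 of Lemma \ref{coarse}, this forces $\Gamma(\m)\ge-2n^{-1/(2d)}$, outside an event of probability $o(1)$. Corollary \ref{medoids} gives $\limsup\Prob(\mathcal B')\le\Prob(\Gamma(\bm\xi)\ge0)=q(r)$.

\smallskip\noindent\textit{The lower bound.}
Fix $\eta>0$ with $10\eta<\min\{R-2,\,2\rho-1\}$, and put $s_\ell=\rho-\ell\eta/8$. With high probability, $\dep(\m_a)\ge s_1$ for all $a$, and the conclusions of Lemma \ref{coarse} and Corollary \ref{medoids} used below hold. We show that $\Gamma(\m)>3\eta$ then implies $\mathcal B$ for large $n$. Letting $\eta\to0$ will give $\liminf\Prob(\mathcal B)\ge q(r)$.

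For $\x_i\in B_a$, let $g_i=\min_{b\ne a}\|\x_i-\m_b\|$. Then $g_i\ge R-2+s_1\ge\rho+2\eta$. Put
\[
\tau_i^0=K(g_i-\eta)\le K(\rho+\eta),\qquad u_a=S(\m_a)-\sum_{\x_i\in B_a}\tau_i^0,\qquad u=\min_au_a.
\]
Statement 3 of Lemma \ref{coarse} gives $|u_a-S_0|\le2nK(s_2)$.

The totals $u_a$ must be made equal, and we charge the correction to points near the centers. Call $\x_i\in B_a$ \textit{central} if $\|\x_i-\cc_a\|\le\eta$. There are $n_a\ge cn$ such points. Set
\[
\theta_a=\frac{u_a-u}{n_a},\qquad
\tau_i=\begin{cases}\tau_i^0+\theta_a,&\x_i\in B_a\text{ central},\\ \tau_i^0,&\text{otherwise.}\end{cases}
\]
Then $S(\m_a)-\sum_{\x_i\in B_a}\tau_i=u$ for every $a$, and $\tau_i=O(K(s_2))=o(K(s_3))$. A central point is within $1-\rho+3\eta\le s_3$ of every point of its ball that has depth at least $\rho-2\eta$. (This is where $r>1/2$ is used.) Therefore
\begin{equation}\label{central}
K_{ij}>\tau_i\qquad\text{if }\x_i,\x_j\in B_a,\ \x_i\text{ is central, and }\dep(\x_j)\ge\rho-2\eta.
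\end{equation}
We check Proposition \ref{cert} for $\x_j\in B_a$ in three cases.
\begin{enumerate}
\item $\|\x_j-\m_a\|\le\eta$. For $\x_i\in B_a$ we have $\|\x_i-\x_j\|\le g_i-2\eta$. Together with \eqref{central}, this gives $K_{ij}>\tau_i$. For $\x_i\notin B_a$ we have $\|\x_i-\x_j\|\ge g_i-\eta$, so $K_{ij}\le\tau_i$, strictly if $\x_j=\m_a$. Thus the $\tau_i$ satisfy the inequalities required by the proposition, and
\[
F_j=u-\big(S(\m_a)-S(\x_j)\big).
\]
This equals $u$ if $\x_j=\m_a$ and is smaller otherwise.

\item $\dep(\x_j)\le s_4$. By statement 4 of Lemma \ref{coarse},
\[
F_j\le S(\x_j)+\out(\x_j)\le S_0-nK(s_3)<S_0-2nK(s_2)\le u.
\]

\item $\dep(\x_j)>s_4$ and $\|\x_j-\m_a\|>\eta$. This is impossible if $\rho=1$, since both points would be within $\eta/2$ of $\cc_a$. So $\rho=r<1$. By \eqref{central}, $F_j\le S(\x_j)+\out(\x_j)-n_a\theta_a$. Since $u=u_a-n_a\theta_a$, inequality \eqref{outbound} gives
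\[
u-F_j\ge S(\m_a)-S(\x_j)-2NK(r+\eta).
\]
This is positive by \eqref{gap}.
\end{enumerate}
Proposition \ref{cert} now gives $\mathcal B$.
\end{proof}

\begin{theorem}\textbf{(Restatement of Theorem \ref{main}, statements 2 and 3.)}
If $r<1/2$, there is a $\gamma=\gamma(d,r)>0$ such that $\limsup\Prob(\mathcal B')\le e^{-\gamma k}$ and, provided $r>0$, also $\limsup\Prob(\mathcal C)\le e^{-\gamma k}$.
\end{theorem}

\begin{proof}[Proof for $r>0$]
We first mark five small closed balls in each core. Their sizes and their positions relative to $\cc_a$ depend only on $d$ and $r$. Since $1-r>r$, we can choose two of them, $P_1$ and $P_2$, at distance more than $2r$ from each other. The other three, $T_1,T_2,T_3$, surround the vertices of an equilateral triangle centered at $\cc_a$ whose circumradius lies strictly between $r$ and $\min\{1-r,\,2r/\sqrt3\}$. The sides of this triangle are shorter than $2r$, but no ball of radius $r$ contains all its vertices. So we can take the $T_\ell$ disjoint and small enough, and then fix a small $\eta<\frac14\min\{r,R-2\}$, so that:
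\begin{itemize}
\item no ball of radius $r+\eta$ meets both $P_1$ and $P_2$, or meets all of $T_1,T_2,T_3$;
\item $T_1\cup T_2\cup T_3$ has diameter less than $2r-4\eta$.
\end{itemize}
The \textit{peak} of a set is its highest data point. Call a point \textit{deep} if its depth is at least $r-\eta$. Deep points of different balls are more than $2(r+\eta)$ apart, and deep points have $\out\le NK(r+\eta)\le n^{1/2-\delta}$.

\smallskip\noindent\textit{Optimal medoids are deep and far apart.}
Work on the event of Lemma \ref{coarse}, with $s=r-\eta$ and $s'=r-\eta/2$. Every data point has $S+\out\le S_0+\sqrt n\log n$. A data point near $\cc_a$ has $D=o(\sqrt n)$, so $S(\m_a)\ge S_0-\sqrt n\log n$.

Let $\y$ be the diagonal of an optimal solution of \textsc{KMed}. It has exactly $k$ medoids, since an extra medoid always increases the total similarity. Also,
\[
V(\y)\ge\sum_aS(\m_a)\ge kS_0-k\sqrt n\log n.
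\]
If a medoid were not deep, statement 4 of Lemma \ref{coarse} and \eqref{V} would give $V(\y)\le kS_0+k\sqrt n\log n-nK(r-\eta/2)$, a contradiction. If two medoids were within $2r-4\eta$ of each other, they would lie in one ball, and the $cn$ data points within $\eta$ of their midpoint would be within $r-\eta$ of both. Then $I(\y)\ge cnK(r-\eta)$ by Proposition \ref{value}, which is again a contradiction. It follows that each triple $T_1\cup T_2\cup T_3$ contains at most one medoid. By comparing volumes, each ball contains at most $J=(1+2/r)^d$ medoids.

\smallskip\noindent\textit{Exchanges.}
Let $\y'\in[0,1]^N$ have total mass $k$ and be supported on deep points. Suppose that, for each $a$, either $\y'\le\y$ on $B_a$, or $\y'(A\cap B_a)\le1$ for every ball $A$ of radius $r+\eta$. No such $A$ contains deep points of two different balls. So statement 2 of Proposition \ref{value} applies with $s=r+\eta$, and
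\begin{equation}\label{exchange}
\frac{V(\y')-V(\y)}{\nu_n}\ge\sum_j(y_j'-y_j)H(\x_j)-\frac{2kNK(r+\eta)}{\nu_n}.
\end{equation}
The last term is $o(1)$. Call the sum the \textit{gain} of $\y'$. Every exchange below meets these conditions.

\smallskip\noindent\textit{Four kinds of ball.}
Given $h\ge2$, call $B_a$
\begin{center}
\begin{tabular}{ll}
\textit{rich}& if $H(P_1)>0$, $H(P_2)>0$ and $H(B_a)<1$;\\
\textit{poor}& if $H(B_a)<-h$;\\
\textit{high}& if $H(B_a)>h$;\\
\textit{triangular}& if $h+4<H(T_\ell)<h+5$ for $\ell=1,2,3$, and $H(B_a\setminus\bigcup_\ell T_\ell)<-h-1$.
\end{tabular}
\end{center}
Different balls are independent. By Lemma \ref{peaks}, the probabilities of these properties have positive limits $p_{\rm rich},p_{\rm poor},p_{\rm high},p_{\rm tri}$ that depend only on $d,r,h$. The first does not depend on $h$, and the next two tend to zero as $h\to\infty$. Fix $h$ so large that $p_{\rm poor}<\min\{p_{\rm rich},1/2\}$ and $p_{\rm high}<1/(2J)$.

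\smallskip\noindent\textit{Failure of $\mathcal B'$.}
Suppose that $\y$ has one medoid in each ball, that some ball is rich, and that another is poor. Replace the medoids of these two balls by the peaks of $P_1$ and $P_2$ in the rich ball. The gain is at least $h-1\ge1$, which contradicts the optimality of $\y$. Grouping the balls in pairs gives
\[
\limsup\Prob(\mathcal B')\le(1-p_{\rm rich}\,p_{\rm poor})^{\lfloor k/2\rfloor}.
\]

\smallskip\noindent\textit{Failure of $\mathcal C$.}
Let $\mathcal E$ be the event that
\[
\#\text{triangular}\ge1,\qquad\#\text{rich}\ge\#\text{poor},\qquad J\,(\#\text{high}-1)<k-1.
\]
It occurs if $B_1$ is triangular and no other ball is poor or high. Its limiting probability is therefore positive for every $k\ge2$. The third condition holds whenever $\#\text{high}\le k/J$. So, by Hoeffding's inequality, the limiting probability that $\mathcal E$ fails is at most $(1-p_{\rm tri})^k+2e^{-c_0k}$, where $c_0=c_0(d,r)>0$. These two facts give $\lim\Prob(\mathcal E^c)\le e^{-\gamma k}$ for all $k\ge2$ and a suitable $\gamma(d,r)>0$. It remains to show that, on $\mathcal E$, a fractional solution improves on $\y$. Say $B_1$ is triangular.

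We claim that $B_1$ holds at most one medoid. Otherwise it holds one outside $\bigcup_\ell T_\ell$, say $\x_i$, and $H(\x_i)<-h-1$. If every ball that is not poor held a medoid, and every rich ball held at least two, there would be at least $k-\#\text{poor}+\#\text{rich}+1>k$ medoids. So one of the following cases occurs.
\begin{enumerate}
\item Some ball that is not poor holds no medoid. Move the medoid $\x_i$ to its peak.
\item Some rich ball holds exactly one medoid. Replace that medoid and $\x_i$ by the peaks of $P_1$ and $P_2$ in the rich ball.
\end{enumerate}
Either exchange is integral and gains at least $1$, which proves the claim.

Thus at least $k-1$ medoids lie outside $B_1$. The high balls other than $B_1$ hold fewer than $k-1$ medoids, so some medoid $\x_j\notin B_1$ has $H(\x_j)\le h$. If $B_1$ held no medoid, moving $\x_j$ to the peak of $T_1$ in $B_1$ would gain at least $4$. Hence $B_1$ holds exactly one medoid, and its height is less than $h+5$.

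Now remove this medoid, put mass $1/2$ on each of the peaks of $T_1,T_2,T_3$ in $B_1$, and lower $y_j$ to $1/2$. The total mass is still $k$, and no ball of radius $r+\eta$ contains all three peaks. The gain is at least
\[
\tfrac32(h+4)-(h+5)-\tfrac12h=1.
\]
By \eqref{exchange}, the optimal values of \textsc{KMed} and \textsc{LinKMed} differ by at least $(1-o(1))\nu_n=n^{1/2+o(1)}$. So $\mathcal C$ fails.
\end{proof}

When $r=0$, the bandwidth may be arbitrarily small, and the scores need not be close to Gaussian. We use a direct argument.

\begin{proof}[Proof for $r=0$]
For each fixed $t>0$, $K(t)$ now decays faster than any power of $n$. Put $\varepsilon=nK(1/8)$. For $\p\in B_a$, define
\[
Y(\p)=\max_{\x_j\in B_a\cap B(\p,1/8)}\ \sum_{\x_i\in B_a\cap B(\p,1/4)}K_{ij},
\]
where an empty maximum is zero. Adding data points cannot decrease $Y(\p)$.

Fix $a\ne b$ and a unit vector $\e$. Let $\p_\pm=\cc_a\pm\frac34\e$ and $A_\pm=B(\p_\pm,1/4)\subseteq B_a$. The variables $Y_\pm=Y(\p_\pm)$ have the same law. They stochastically dominate every $Y(\p)$, because the only effect of a nearby boundary is to delete points. Cover $B_b$ by $L=L(d)$ balls of radius $1/8$ centered in $B_b$. Then $S(\m_b)$ is at most $\varepsilon$ plus the largest value of $Y$ at their centers. Choose $\theta$ with $\Prob(Y_+>\theta)\le1/(2L)\le\Prob(Y_+\ge\theta)$. A union bound gives
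\begin{equation}\label{low}
\Prob\big(S(\m_b)\le\theta+\varepsilon\big)\ge1/2.
\end{equation}

Next we show that $\Prob(\theta\le Y_+\le\theta+2\varepsilon)\to0$. With high probability, $B(\p_+,1/8)$ contains data points, and each of them has another data point within $1/16$. Fix $i\ne j$ and condition on all points but $\x_i$, with $\x_j\in B(\p_+,1/8)$. Requiring that $\|\x_i-\x_j\|\le1/16$ and that the sum for $\x_j$ lie in $[\theta,\theta+2\varepsilon]$ confines $K_{ij}$ to an interval of length $2\varepsilon$. If $t<t'$ are two admissible distances, then
\[
2\varepsilon\ge K(t)-K(t')\ge K(1/16)\,\big((t'-t)/\sigma\big)^\beta.
\]
Since $\varepsilon\le nK(1/16)^2$, it follows that $t'-t=o(n^{-2})$. So $\x_i$ is confined to a shell of volume $o(n^{-2})$, and a union bound over $i,j$ proves the assertion. Hence $\Prob(Y_+>\theta+2\varepsilon)\ge1/(3L)$ for large $n$.

Let $n_\pm$ count the data points in $A_\pm$, and put $f(m)=\Prob(Y_+>\theta+2\varepsilon\mid n_+=m)$. This function is nondecreasing. With $m_0=4^{-d}n+\sqrt{6Ln}$, Chebyshev's inequality gives $\Prob(n_+>m_0)\le1/(6L)$. Therefore $f(m)\ge1/(6L)$ for $m\ge m_0$. By the central limit theorem, the probability that both $n_+$ and $n_-$ are at least $m_0$ has a positive limit. Given these counts, $Y_+$ and $Y_-$ are independent. Thus, for large $n$,
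\begin{equation}\label{both}
\Prob\big(Y_+>\theta+2\varepsilon\text{ and }Y_->\theta+2\varepsilon\big)\ge c_1(d)>0.
\end{equation}

Suppose that the independent events in \eqref{low} and \eqref{both} both occur, and consider the solution with medoids $\m_1,\dots,\m_k$ and the balls as clusters. The point $\m_a$ is at distance at least $1/2$ from one of the sets $A_\pm$, say $A_+$. Replace $\m_b$ by the point attaining $Y_+$, assign the data points of $A_+$ to the new medoid, and reassign those of $B_b$ arbitrarily. The total similarity increases by at least $Y_+-nK(1/2)-S(\m_b)>0$, so $\mathcal B'$ fails. Grouping the balls in pairs gives $\limsup\Prob(\mathcal B')\le(1-c_1/2)^{\lfloor k/2\rfloor}$.
\end{proof}

Theorem \ref{main} determines how many points a given bandwidth requires. Let $n_*(\sigma,\varepsilon)$ be the least integer such that $\Prob(\mathcal B)\ge1-\varepsilon$ for all $n\ge n_*$, or $\infty$ if there is none.

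\begin{corollary}\label{samples}
With $r_*=\max\{1/2,\,2-R/2\}$,
\[
\lim_{\varepsilon\to0}\ \liminf_{\sigma\to0}\ \sigma^\beta\log n_*(\sigma,\varepsilon)
=\lim_{\varepsilon\to0}\ \limsup_{\sigma\to0}\ \sigma^\beta\log n_*(\sigma,\varepsilon)=2r_*^\beta.
\]
\end{corollary}

\begin{proof}
Recall that $\sigma^\beta\log n=2r_n^\beta$. Fix $r>r_*$ and $\varepsilon>0$. Suppose that, for arbitrarily small $\sigma$, some $n$ had $r_n\ge r$ and $\Prob(\mathcal B)<1-\varepsilon$. A subsequence along which $r_n$ converges in $[r,\infty]$ would contradict statement 1 of Theorem \ref{main}. This gives the upper bound. Next fix $0<r<r_*$ with $r\ne1/2$, and take $n=\lceil\exp(2(r/\sigma)^\beta)\rceil$. By statement 1 or 2, $\limsup_{\sigma\to0}\Prob(\mathcal B)<1$. This gives the lower bound.
\end{proof}

\begin{remark}
The table lists the leading term of $\log n_*$, in the sense of Corollary \ref{samples}. It does not depend on $d$ or $k$, and it stops improving once the separation reaches $3$.
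\begin{center}
\begin{tabular}{|l|c|c|}
\hline
kernel & $2<R\le3$ & $R\ge3$\\ \hline
Gaussian, $\exp(-t^2/\sigma^2)$ & $(4-R)^2/(2\sigma^2)$ & $1/(2\sigma^2)$\\ \hline
exponential, $\exp(-t/\sigma)$ & $(4-R)/\sigma$ & $1/\sigma$\\ \hline
\end{tabular}
\end{center}
\end{remark}

\section{An example at fixed bandwidth}

One might hope to keep the guarantee of \cite{NW} by fixing $\sigma$ and letting $n\to\infty$. For the full class \eqref{tail}, this fails at $3.75$ and at every other separation below the thresholding barrier of $4$.

\begin{proposition}
Let $d=k=2$, $\beta\ge1$ and $2<R<4$. There is an isotropic distribution satisfying \eqref{tail} such that, when both balls are sampled from it, $\limsup_{n\to\infty}\Prob(\mathcal B')<1$ for every sufficiently small fixed $\sigma$.
\end{proposition}

\begin{proof}
Fix $s\in(R/4,1)$ and $0<\eta<(4s-R)/6$. Draw a uniform point of the unit disk, and if its norm exceeds $s$, project it radially onto the circle of radius $s$. The resulting law satisfies \eqref{tail}.

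Its absolutely continuous part contributes $O(\sigma^2)$ to $\mathbb ES/n$ everywhere. The circle contributes at least $c\sigma$ at its own points, and at most $K(\eta)$ at distance $\eta$ or more from it. Fix $\sigma$ small. By the uniform law of large numbers, with high probability each $\m_a$ is within $\eta$ of its circle. It is also unique with high probability, because the earlier uniqueness argument applies once three points come from the absolutely continuous part. By symmetry, the directions of $\m_1-\cc_1$ and $\m_2-\cc_2$ are independent and uniform.

Write $\cc_2=\cc_1+R\e$. With probability bounded away from zero, each $\m_a$ is within $2\eta$ of $\cc_a-s\e$, and some data point of $B_1$ is within $\eta$ of $\cc_1+s\e$. That point is at distance at least $2s-3\eta$ from $\m_1$ and at most $R-2s+3\eta$ from $\m_2$. It is therefore closer to $\m_2$, and $\mathcal B'$ fails.
\end{proof}

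\section{Concluding remarks}

Replacing squared distances by a kernel preserves the order of all dissimilarities, yet it can destroy both recovery and integrality for identical, arbitrarily distant balls. For uniform samples, we located the transition and found the limiting probability of recovery above it. These results are asymptotic, with $d$ and $k$ fixed, and they rely on the density being flat. Several questions remain.
\begin{itemize}
\item When $1/2<r<2-R/2$, ball recovery fails with positive probability. Is the relaxation nevertheless integral with high probability? We have not settled integrality in this range, or for $r=0$.
\item How does the probability of recovery behave in the critical window $r_n\to1/2$?
\item What replaces the reach for heavy-tailed kernels, or when the dimension grows with $n$?
\end{itemize}

\section*{Appendix: derivation of Lemma \ref{peaks}}

We use the following special case of a classical theorem; see \cite{Ros} and \cite[Section 14]{Pit}.

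\begin{theorem}\label{gumbel}
Let $X$ be a centered stationary Gaussian field on $\mathbb R^d$ with continuous paths and covariance $\varphi$. Suppose that $\varphi(\p)=1-c\|\p\|^2+o(\|\p\|^2)$ near the origin for some $c>0$, that $\varphi(\p)<1$ for $\p\ne0$, and that $\varphi$ decays at least exponentially. Then there is a constant $C_\varphi$ such that, with
\[
L_T=\sqrt{2d\log T},\qquad U_T=L_T+\frac{(d-1)\log L_T+C_\varphi}{L_T},
\]
we have $\Prob\big(\max_{[0,T]^d}X\le U_T+h/L_T\big)\to\exp(-e^{-h})$ as $T\to\infty$, for every real $h$.
\end{theorem}

For fixed $s>0$, we have $L_{sT}/L_T\to1$ and $L_T(U_{sT}-U_T)\to d\log s$. So for every fixed axis-parallel cube $Q$,
\begin{equation}\label{cube}
\Prob\Big(\max_{\x\in Q}X(T\x)\le U_T+h/L_T\Big)\to\exp\big(-\vol(Q)\,e^{-h}\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{peaks}]
Let $\kappa(\p)=\exp(-\|\p\|^\beta)$, and let $X$ have covariance
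\[
\varphi(\p)=\frac{\int\kappa(\x)\kappa(\x+\p)\,d\x}{\int\kappa^2}
=1-\frac{\int(\kappa(\x+\p)-\kappa(\x))^2\,d\x}{2\int\kappa^2}.
\]
The function $\kappa$ is radial and Lipschitz, with square-integrable gradient. The second formula therefore gives the required expansion at the origin, and it shows that $\varphi<1$ elsewhere. The first gives $0\le\varphi(\p)\le C\kappa(\p/2)$. So Theorem \ref{gumbel} applies. Put
\[
T=1/\sigma,\qquad\omega^2=\frac{n\sigma^d}{v}\int\kappa^2,\qquad\mu_n=S_0+\omega U_T,\qquad\nu_n=\omega/L_T.
\]
Since $0<r<1$, $T$ is of order $(\log n)^{1/\beta}$. Hence $\omega$ and $\nu_n$ are $n^{1/2+o(1)}$, and $L_T=O(\sqrt{\log\log n})$. Define
\[
\widetilde H=L_T(Z/\omega-U_T)=H+D/\nu_n\ge H.
\]
We first prove that, for disjoint closed axis-parallel cubes $Q_1,\dots,Q_m$ in the interiors of the balls,
\begin{equation}\label{cubes}
\Prob\Big(\max_{\x_j\in Q_\ell}\widetilde H(\x_j)\le h_\ell\text{ for all }\ell\Big)\to\prod_\ell\exp\big(-\vol(Q_\ell)\,e^{-h_\ell}\big).
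\end{equation}

\smallskip\noindent\textit{Covariances.}
For $\x\in Q_\ell$, let $G(\x)=X_\ell(T\x)$, where the $X_\ell$ are independent copies of $X$. The depth is bounded below on the cubes, so $D/n\le n^{-\delta}$ there, by \eqref{deficit}. For points $\x,\x'$ of cubes in the same ball, we may thus extend the integrals over that ball to $\mathbb R^d$, obtaining
\[
\frac{\mathbf{Cov}(Z(\x),Z(\x'))}{\omega^2}=\varphi\big(T(\x-\x')\big)-\zeta^2+O(n^{-\delta}),
\qquad\zeta^2=\frac{\sigma^d(\int\kappa)^2}{v\int\kappa^2}.
\]
On $B_a$, put $W=Z/\omega+\zeta\chi_a$, where the $\chi_a$ are standard normal variables independent of each other and of the data. The added term is $o(1/L_T)$ in probability. For points of different cubes, $\varphi(T(\x-\x'))\le CK(\|\x-\x'\|/2)\le n^{-\delta}$, and different balls are independent. Hence the covariances of $W$ and $G$ differ by $O(n^{-\delta})$, uniformly on $\bigcup_\ell Q_\ell$.

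\smallskip\noindent\textit{Passing to a grid.}
Let $\Lambda$ be a grid in $\bigcup_\ell Q_\ell$ of mesh $\Delta=(\log n)^{-A}$, where $A$ is a large constant. Then $|\Lambda|=n^{o(1)}$. By statements 1 and 2 of Lemma \ref{coarse}, with high probability the maxima of $Z/\omega$ over the data points and over the grid points of $Q_\ell$ differ by
\[
O\big(\Delta\,\sigma^{-1-d/2}\sqrt{\log n}+1/\omega\big)=o(1/L_T).
\]
Within a cube, $G(\x)-G(\x')$ has standard deviation at most $CT\|\x-\x'\|$. By Dudley's entropy bound, the maxima of $G$ over $Q_\ell$ and over its grid points differ by $O(T\Delta\sqrt{\log(1/\Delta)})=o(1/L_T)$ in expectation.

\smallskip\noindent\textit{Gaussian comparison.}
Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For any levels $t_{\x}$, consider the function
\[
f(\bm w)=\prod_{\x\in\Lambda}\psi\big((w_{\x}-t_{\x})\log n\big),\qquad\bm w\in\mathbb R^\Lambda.
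\]
Its partial derivatives of order at most three are $O(\log^3n)$. The vector $(Z(\x)/\omega)_{\x\in\Lambda}$ is a sum of $N$ independent centered vectors whose entries are bounded by $1/\omega$. Replace these one at a time by Gaussian vectors with the same covariances, as in Lindeberg's proof of the central limit theorem. This changes $\mathbb Ef(W)$ by
\[
O\big(N|\Lambda|^3\omega^{-3}\log^3n\big)=n^{-1/2+o(1)}.
\]
Gaussian interpolation between the resulting vector and $G$ changes it by a further $O(|\Lambda|^2n^{-\delta}\log^2n)$. So $\mathbb Ef(W)-\mathbb Ef(G)\to0$, uniformly in the levels. The function $f$ lies between the indicators of the events $\{w_{\x}\le t_{\x}\text{ for all }\x\}$ and $\{w_{\x}\le t_{\x}+1/\log n\text{ for all }\x\}$. Since $1/\log n=o(1/L_T)$ and the limit in \eqref{cube} is continuous in $h$, this proves \eqref{cubes}.

\smallskip\noindent\textit{General sets.}
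Fix a small $\eta>0$. In each $A_\ell\cap O$, choose finitely many disjoint closed cubes that miss at most $\eta$ of its volume. On these cubes the depth exceeds $r$ by a fixed amount, so $D\le n^{1/2-\delta}$ and $H=\widetilde H-o(1)$. Thus \eqref{cubes} holds for them with $H$ in place of $\widetilde H$.

It remains to show that the rest of $\bigcup_\ell A_\ell$ matters little. By statement 4 of Lemma \ref{coarse}, and because $\mu_n\ge S_0$, the largest height at depth at most $r-\eta$ tends to $-\infty$ in probability. What is left is a Jordan measurable set of volume $O(\eta)$. It can be covered by finitely many cubes in the interiors of the balls, of total volume $O(\eta)$. Apply \eqref{cubes} to each of these cubes separately, and use $H\le\widetilde H$. The probability that any of them contains a data point of height above $\min_\ell h_\ell$ has upper limit $O(\eta)$. Letting $\eta\to0$ proves the lemma.
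\end{proof}

\begin{thebibliography}{99}

\bibitem{NW} A. Nellore and R. Ward. Recovery guarantees for exemplar-based clustering. \textit{Information and Computation} 245, 2015. arXiv:1309.3256.

\bibitem{ABC} P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: integrality of clustering formulations. \textit{ITCS}, 2015. arXiv:1408.4045.

\bibitem{DM} A. Del Pia and M. Ma. $k$-median: exact recovery in the extended stochastic ball model. \textit{Mathematical Programming} 200, 2023. arXiv:2109.02547.

\bibitem{ACCF} S. Ahn, C. Cooper, G. Cornu\'ejols and A. Frieze. Probabilistic analysis of a relaxation for the $k$-median problem. \textit{Mathematics of Operations Research} 13, 1988.

\bibitem{Pad} M. W. Padberg. On the facial structure of set packing polyhedra. \textit{Mathematical Programming} 5, 1973.

\bibitem{MTBB} D. Marin, M. Tang, I. Ben Ayed and Y. Boykov. Kernel clustering: density biases and solutions. arXiv:1705.05950, 2017.

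\bibitem{VBLG} L. C. Vankadara, S. Bordt, U. von Luxburg and D. Ghoshdastidar. Recovery guarantees for kernel-based clustering under non-parametric mixture models. arXiv:2110.09476, 2021.

\bibitem{OB} B. Ordozgoiti and L. A. Belanche Mu\~noz. Off-the-grid: fast and effective hyperparameter search for kernel clustering. arXiv:2006.13567, 2020.

\bibitem{BR} P. J. Bickel and M. Rosenblatt. On some global measures of the deviations of density function estimates. \textit{Annals of Statistics} 1, 1973.

\bibitem{Ros} M. Rosenblatt. On the maximal deviation of $k$-dimensional density estimates. \textit{Annals of Probability} 4, 1976.

\bibitem{Pit} V. I. Piterbarg. \textit{Asymptotic Methods in the Theory of Gaussian Processes and Fields.} American Mathematical Society, 1996.

\end{thebibliography}

\end{document}
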